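\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\cnp}{\textbf{NP}}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Direct Proof That Auditing Two Classes For Fairness Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Auditing Two Classes Is NP-Complete}
\institute{}
\maketitle

\begin{abstract}
A division of people into classes can be audited by searching for a
combination of protected statuses that is rare in one class and common in
the others. Davidson and Ravi showed that deciding whether such a
combination exists is \cnp-complete, even for two classes. Their proof
rests on the hardness of a restricted form of set cover. Here we give a
shorter proof that needs only Cook's theorem. We read a Boolean formula as
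a population whose examples of unfairness are exactly the satisfying
assignments.

\keywords{Auditing \and Fairness \and Satisfiability \and Complexity}
\end{abstract}

\section{Introduction and Motivation}

Algorithms and institutions routinely divide people into classes. An audit
takes such a division as given and asks whether some group, described by
protected status variables (PSVs), has been treated unfairly. Audits have
been studied for binary classifiers \cite{KNRW}, for outlier detection
\cite{DR20} and for divisions into any number of classes \cite{DR22,DR25}.
When a group may combine several PSVs, there are exponentially many groups
to examine, and the complexity of the audit becomes a basic question.

The main theorem of Davidson and Ravi \cite{DR22} answers this question for
their count-based test, Unfairness Detection in a Single Class (UDSC): the
problem is \cnp-complete even for two classes. They show that UDSC contains
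Minimum Set Cover (MSC), and quote the fact that MSC is \cnp-complete when
the budget is smaller than the universe. Since UDSC is itself a covering
problem, the reason for its hardness lies mostly in the quoted fact. This
note makes the following contributions.

\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item We prove the same theorem in one step from Satisfiability
(Theorem~\ref{thm:main}). The whole argument is shorter than the step from
MSC in \cite{DR22}, and it assumes the hardness of no covering problem.
\item As a by-product, the problem remains \cnp-complete when the coverage
bounds are any fixed rational fractions $0<\alpha<\beta\le 1$ of the class
sizes (Corollary~\ref{cor:fixed}).
\end{enumerate}

\noindent
The two devices in the proof are known. One is from \cite{DR22} and the
other is a folklore encoding of truth assignments; see
Section~\ref{sec:related}.

\smallskip
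\noindent
\textbf{Organization.}~ An overview of the approach is followed by the
definition of the problem and the proof. Related work and conclusions come
last. The corollary is proved in the supplement.

\section{High Level Overview of the Approach}
\label{sec:overview}

\noindent
\textbf{How a formula becomes a population.}
A set of PSVs covers a person when it contains one of that person's
statuses. A set of true literals satisfies a clause when it contains one of
that clause's literals. These are the same condition, so we take literals
as PSVs and clauses as people. It remains to make the chosen literals form
a truth assignment, and the two coverage bounds of the audit do this.

\smallskip
\noindent
\textbf{What becomes simpler.}
Three parts of the earlier argument are no longer needed.

\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item \emph{The intermediate problems.} Karp \cite{Karp} reaches MSC from
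Satisfiability through Clique and Vertex Cover. Garey and Johnson
\cite{GJ}, whom \cite{DR22} cites, reach it through 3SAT, 3-Dimensional
Matching and Exact Cover by 3-Sets. One reduction replaces either chain
together with the final step to UDSC.
\item \emph{The restriction on the budget.} UDSC requires $\alpha<\beta$,
which \cite{DR22} obtains by restricting MSC. Here $\beta-\alpha$ is the
number of clauses.
\item \emph{The translation of solutions.} The proof in \cite{DR22}
converts covers to PSV combinations and back, and checks each direction.
Here the two problems have the same solutions, and one equivalence shows it.
\end{enumerate}

\section{A Formulation of the Auditing Problem}
\label{sec:formulation}

Let $\PP$ be a set of binary PSVs. Each instance (i.e., person) has a value
for every PSV, and different instances may have the same values. We state
the definitions of \cite{DR22} in the language of sets.

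\begin{definition}
The \textbf{profile} of an instance is the set of PSVs whose value in that
instance is 1. A set $P'\subseteq\PP$ \textbf{covers} the instance if $P'$
intersects its profile.
\end{definition}

\noindent
\textbf{Example:}~ The set \{\texttt{Female}, \texttt{Elderly}\} covers a
person with profile \{\texttt{Elderly}, \texttt{Married}\}, but not a
person with profile \{\texttt{Married}\}.

\medskip
\noindent
\textbf{Unfairness Detection in a Single Class}~ (UDSC)

\smallskip
\noindent
\underline{Given:}~ A set $\PP$ of PSVs, $K\ge2$ pairwise disjoint classes
of instances $\TT$, $\OO_1$, $\ldots$, $\OO_{K-1}$, and integers
$0<\alpha<\beta$.

\smallskip
\noindent
\underline{Question:}~ Does some $P'\subseteq\PP$ cover at most $\alpha$
instances of the target class $\TT$ and at least $\beta$ instances of every
$\OO_k$?

\section{Proof of Computational Intractability}
\label{sec:complexity}

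The only result we use is Cook's theorem \cite{Cook} (see also
\cite[Section~2.6]{GJ}), which says that the following problem is
\cnp-complete.

\medskip
\noindent
\textbf{Satisfiability}~ (SAT)

\smallskip
\noindent
\underline{Given:}~ Boolean variables $x_1,\ldots,x_n$ and clauses
$C_1,\ldots,C_q$, where $n,q\ge1$ and each clause is a subset of the set of
literals $\{x_1,\bar x_1,\ldots,x_n,\bar x_n\}$.

\smallskip
\noindent
\underline{Question:}~ Is there a truth assignment (i.e., a set consisting
of exactly one literal from each pair $\{x_i,\bar x_i\}$) that intersects
every clause?

\begin{theorem}[Davidson and Ravi \cite{DR22}]\label{thm:main}
UDSC is \cnp-complete, even when $K=2$.
\end{theorem}

\noindent
\textbf{Proof:}~ A proposed set $P'$ is checked by counting the instances
it covers, so UDSC is in \cnp. Given an input to SAT, let $\PP$ be its $2n$
literals. Form two classes, with a separate instance for each profile
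listed:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\TT: & \{x_1\},\ \{\bar x_1\},\ \ldots,\ \{x_n\},\ \{\bar x_n\},
     & \alpha=n,\\[3pt]
\OO_1: & \{x_1,\bar x_1\},\ \ldots,\ \{x_n,\bar x_n\},\ C_1,\ \ldots,\ C_q,
     & \beta=n+q.
\end{array}
\]
This takes polynomial time, and $0<\alpha<\beta$. Any $P'\subseteq\PP$
covers exactly $|P'|$ instances of $\TT$, and $\beta=|\OO_1|$. So $P'$ is a
solution iff
\begin{center}
(a) $|P'|\le n$,\quad
(b) $P'$ intersects every $\{x_i,\bar x_i\}$,\quad
(c) $P'$ intersects every $C_j$.
\end{center}
The $n$ pairs partition $\PP$, so (a) and (b) hold together iff $P'$ has
exactly one literal from each pair, that is, iff $P'$ is a truth
assignment. Condition (c) says that this assignment satisfies every clause.
Hence the solutions are exactly the satisfying assignments. \QED

\medskip
\noindent
\textbf{Notes:}

\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
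\item SAT remains \cnp-complete when the clauses are distinct and have
exactly three literals each \cite[Section~3.1.1]{GJ}. So the theorem also
holds when all profiles are distinct and contain at most three PSVs.
\item The integer program of \cite{DR22} uses \emph{fractional bounds}:
$P'$ must cover at most $\alpha|\TT|$ instances of $\TT$ and at least
$\beta|\OO_k|$ instances of each $\OO_k$. In these terms the construction
above has $\alpha=1/2$ and $\beta=1$ for every formula. Routine padding
gives all other values.
\end{enumerate}

\begin{corollary}\label{cor:fixed}
For every fixed $K\ge2$ and all fixed rationals $0<\alpha<\beta\le1$, UDSC
with fractional bounds is \cnp-complete.
\end{corollary}

\noindent
\textbf{Proof:}~ Given in Section~\ref{app:fixed} of the supplement.

\section{Related Work}
\label{sec:related}

Two lines of work bear on the proof: hardness results for auditing, and
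classical reductions to covering problems.

\smallskip
\noindent
\textbf{Hardness of Auditing.}
The closest work is \cite{DR22}, to which the problem and
Theorem~\ref{thm:main} are due. We keep its device of giving the target
class one instance per PSV, so that $\alpha$ bounds $|P'|$, and of asking
that the other class be covered completely. The same authors proved
\cnp-hardness results for auditing outlier detection \cite{DR20} and later
returned to auditing $K$ classes \cite{DR25}. The comparisons in this note
are with the proof in the supplement of \cite{DR22}. Kearns et al.\
\cite{KNRW} obtain hardness for auditing classifiers by a different route,
namely an equivalence with weak agnostic learning.

\smallskip
\noindent
\textbf{Covering Problems.}
With two classes and $\beta=|\OO_1|$, the question asked by UDSC is that of
Red-Blue Set Cover \cite{CDKM}, which is known to generalize set cover.
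Miettinen \cite{Miettinen} studies a version that allows partial coverage.
Forcing a truth assignment with $n$ pairs and a budget of $n$ is the
folklore reduction from SAT to Hitting Set. The same pairs are the
truth-setting components in the reduction from 3SAT to Vertex Cover in
\cite{GJ}.

Our construction is what results from composing that folklore reduction,
the duality between hitting sets and set covers, and the reduction of
\cite{DR22}. We therefore claim no new gadget. The observation here is that
the composite can be stated and checked directly in a few lines, and that
it satisfies $\alpha<\beta$ and has constant fractional bounds with no
further work.

\section{Summary and Conclusions}

The \cnp-completeness of count-based auditing for two classes follows in
one step from Cook's theorem. With literals as PSVs, the target class
allows at most $n$ of them to be chosen, and the other class demands one
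from each variable and one from each clause. The problem stays hard for any
number of classes and any rational bounds $0<\alpha<\beta\le1$ that an
auditor fixes in advance.

\appendix

\begin{center}
\fbox{{\Large\textbf{Supplementary Material}}}
\end{center}

\section{Additional Material for Section~\ref{sec:complexity}}

\subsection{Statement and Proof of Corollary~\ref{cor:fixed}}
\label{app:fixed}

\noindent
\underline{Statement of Corollary~\ref{cor:fixed}:}~
For every fixed $K\ge2$ and all fixed rationals $0<\alpha<\beta\le1$, UDSC
with fractional bounds is \cnp-complete.

\medskip
\noindent
\textbf{Proof:}~ Membership in \cnp{} follows by counting, as before. Write
$\alpha=a/d$ and $\beta=b/d$ with integers $1\le a<b\le d$. Start from the
two classes in the proof of Theorem~\ref{thm:main}, and let $N=n+q$.

\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item Add to $\TT$ a further $(a-1)n$ instances with profile $\PP$ and
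$(d-a-1)n$ instances with empty profile. Now $|\TT|=dn$, so
$\alpha|\TT|=an$.
\item Add to $\OO_1$ a further $(b-1)N$ instances with profile $\PP$ and
$(d-b)N$ instances with empty profile. Now $|\OO_1|=dN$, so
$\beta|\OO_1|=bN$.
\item Let $\OO_2,\ldots,\OO_{K-1}$ be disjoint copies of the enlarged
$\OO_1$.
\end{enumerate}

\noindent
As $d$ and $K$ are constants, this takes polynomial time. The empty set
covers no instance, so it is a solution neither before nor after the
padding. A nonempty $P'$ covers every instance with profile $\PP$ and none
with empty profile. It therefore meets the fractional bounds iff it covers
at most $an-(a-1)n=n$ of the original instances of $\TT$ and at least
$bN-(b-1)N=N$ of the original instances of $\OO_1$. By the proof of
Theorem~\ref{thm:main}, this holds iff $P'$ is a satisfying assignment.
\QED

\end{document}
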